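# Expedient Learning Rules and Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reinforcement learning rule is absolutely expedient if every update raises, on average, the agent's expected payoff against the environment which she currently faces. We ask whether players who use such rules, and who observe only their own actions and payoffs, can learn Nash equilibrium in all finite games. We allow arbitrary memory, bound the change of a mixed strategy in period $n$ by $\gamma_n$, and show that they can if and only if $\sum_n\gamma_n^2=\infty$. If the sum diverges, there is a monotone rule under which mixed strategies converge almost surely to a Nash equilibrium in every finite game, although each player's expected movement is always a positive multiple of the *replicator dynamics*. If the sum converges, then for any four absolutely expedient rules there is a game in which, with probability at least $2/3$, play eventually stays away from all Nash equilibria.

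## 1 Introduction

We consider agents who choose actions at random, observe only their own payoffs, and adjust their choice probabilities so that they improve in expected terms in every period. Börgers, Morales and Sarin [3] study two versions of this requirement. *Absolute expediency*, which goes back to Lakshmivarahan and Thathachar [15], asks that expected payoffs rise. *Monotonicity* asks that the probability of the best actions rises. They show that both properties tie a rule's expected movement to the replicator dynamics. They also show that, in a single person decision problem, a monotone rule which moves slowly finds an optimal action with high probability.

They leave games aside. Yet in a game each player faces, in each period, exactly the kind of unknown and possibly changing environment for which the two properties were designed. The counterpart of their long run question is whether improvement in every period can be reconciled with convergence to Nash equilibrium. The link with the replicator dynamics suggests that it cannot, since these dynamics may cycle, and may even eliminate every strategy used in equilibrium (Viossat [23]).

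We give a necessary and sufficient condition. Let a player's mixed strategy change by at most $\gamma_n$ in period $n$. If $\sum_n\gamma_n^2<\infty$, no absolutely expedient rules learn equilibrium in all games, whatever the players remember and however they vary their speeds. This covers the step sizes of order $1/n$ which Section 6.1 of [3] proposes for decision problems, and all others which meet the usual conditions of stochastic approximation. If $\sum_n\gamma_n^2=\infty$, for example if $\gamma_n=1/\sqrt{n+1}$, then a modification of Cross' rule [6] converges almost surely to a Nash equilibrium in every finite game, generic or not. Thus the condition which is normally imposed to make learning converge is, for expedient rules in games, precisely the obstacle.

The reason is as follows. We exhibit a four player game with a set of mixed strategy profiles which contains no equilibrium, and which no path of individual improvements can leave. Only the random part of the learning process can carry the players out of it, and square summable steps eventually leave too little randomness. If the steps are not square summable, a player can at any date, however late, assemble from them a fair gamble over her own future mixed strategy. Such gambles have no expected movement, so expediency permits them. We show that they can be organised so that the players are eventually lucky, and then stay lucky.

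Our positive result is an existence theorem. The rule has unbounded memory, uses a common calendar, transmits information through play, and is extremely slow. We do not offer it as a description of behaviour. Together with the negative result, it determines what the two properties allow.

The closest work on expedient rules in games of which we are aware concerns Cross' rule itself. Börgers and Sarin [4] obtain the replicator dynamics as its limit, and Sastry, Phansalkar and Thathachar [21] study its convergence, in particular under common payoffs. Oyarzun [20] characterises absolutely expedient rules. Player specific learning speeds are known to restore convergence in some classes of games (Bowling and Veloso [5], Leslie and Collins [16]). Our negative result shows that, with square summable steps, no choice of speeds does so for expedient rules in general.

Foster and Young [9] and Germano and Lugosi [10] construct payoff based rules which lead to equilibrium in two player games and in generic games, respectively. In these rules a dissatisfied player redraws her strategy at random, so they are not expedient. Yongacoglu et al. [24] show that a path to equilibrium always exists if dissatisfied players may move arbitrarily, and stress the role of moves which lower payoffs. Our results show that such moves are indeed indispensable along deterministic continuous paths, but that they are never needed in expectation.

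Earlier impossibility theorems concern dynamics without memory (Hart and Mas-Colell [12], Hofbauer and Swinkels [13], Milionis et al. [18]) or particular classes of no-regret rules (Muthukumar, Phade and Sahai [19]). Ours allows any memory and uses only the sign of the expected improvement.

Several of our tools are borrowed. Fair gambles over probabilities are the splittings of Aumann and Maschler [1]. Communication through play appears in Hart and Mansour [11] and Babichenko [2]. Enlarging sets of actions by better replies is the idea behind Hurkens [14] and the double oracle method [17]. Lemma 5 is in the spirit of Cover [7]. Our four player game imitates a pair of electronic latches.

Section 2 sets up the model, and Section 3 states the main theorem. Section 4 deals with square summable steps, and Section 5 with the remaining case. The proofs are in the Appendix.

## 2 Framework

A decision maker has actions $S=\{1,\dots,m\}$, where $m\ge2$. In period $n=0,1,\dots$ she draws an action $s_n$ from a mixed strategy $\sigma_n\in\Delta(S)$ and observes a payoff $x_n\in[0,1]$. An *environment* assigns to each action $s$ a payoff distribution with finite support in $[0,1]$. We denote its mean by $\pi_s$.

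We write $e_s$ for the unit vector of $s$, $|\cdot|$ for the maximum norm, and $\min\sigma$ for the smallest coordinate of $\sigma$. Inequalities involving vectors hold in every coordinate. Throughout, $\gamma=(\gamma_n)$ is a sequence in $(0,1]$.

**Definition 1** *A* learning rule *is a measurable function which assigns a mixed strategy $\sigma_n$ to every history $(s_0,x_0,\dots,s_{n-1},x_{n-1})$. It has* step bound *$\gamma$ if $|\sigma_{n+1}-\sigma_n|\le\gamma_n$ along all histories. A* family *of rules contains one rule for each $m\geq 2$.*

This is the model with larger state spaces in Section 6 of [3], except that the state is the whole history and we require no differentiability in the state.

**Definition 2** *A* game *consists of players $1,\dots,N$, action sets $S_i=\{1,\dots,m_i\}$ with $m_i\geq2$, and, for each action profile, a distribution of payoff vectors with finite support in $[0,1]^N$.*

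We write $u_i$ for player $i$'s mean payoff, extended multilinearly to mixed profiles. In each period, given the past, the players draw their actions independently, and payoffs are then drawn afresh. Each player feeds only her own action and payoff into her rule. She does not know the game, nor even $N$. In period $n$ she faces an environment with means $\pi_{n,s}=u_i(s,\sigma_{-i,n})$.

## 3 Absolute Expediency and Monotonicity

Fix a history and an environment. Let $f(s)$ be the expected value of $\sigma_{n+1}(s)-\sigma_n(s)$, and let $g=\sum_sf(s)\pi_s$. Let $S^*$ be the set of actions with the largest mean.

**Definition 3** *A rule is* monotone *if $\sum_{s\in S^*}f(s)>0$ for all histories and all environments with $S^*\ne S$. It is* absolutely expedient *if $g>0$ in all these cases, and* weakly expedient *if $g\ge0$ in all these cases.*

Our positive result uses a narrow class of rules. Let $I_n=1$ if $s_n=1$, and let $I_n=0$ otherwise.

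**Definition 4** *A* Cross rule with side bets *is a rule whose strategies are always interior and satisfy*
$$\sigma_{n+1}=\sigma_n+h_nx_n(e_{s_n}-\sigma_n)+(I_n-\sigma_n(1))\,w_n, \tag{1}$$
*where the number $h_n>0$ and the vector $w_n$, whose coordinates add up to zero, are determined before period $n$.*

The second term is Cross' rule with step size $h_n$. The third is a fair bet on the player's own action. In the notation of Proposition 1 of [3], all coefficients $\mathcal B$ equal $h_n$, and the bet enters only the coefficients $\mathcal A$. In every environment,
$$f(s)=h_n\,\sigma_n(s)\Big[\pi_s-\sum_{s'}\sigma_n(s')\pi_{s'}\Big].$$
This is the replicator equation. Hence such rules are both monotone and absolutely expedient.

**Theorem 1** *The following statements are equivalent.*

*(i) $\sum_n\gamma_n^2=\infty$.*

*(ii) There is a family of Cross rules with side bets, with step bound $\gamma$, under which in every game the profile of mixed strategies converges almost surely to a Nash equilibrium.*

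*(iii) There are a number $q>0$ and a family of weakly expedient rules, with step bound $\gamma$, under which in every game, with probability at least $q$, the sequence of mixed strategy profiles has a Nash equilibrium among its accumulation points.*

The best probability of learning equilibrium which expedient rules can guarantee across games is therefore either one or zero. Clearly (ii) implies (iii). Proposition 1 below yields that (iii) implies (i), and Proposition 2 shows that (i) implies (ii).

## 4 Square Summable Step Sizes

We begin with the game on which the negative result rests.

**Example 1** *Four players form two couples, $A=\{1,2\}$ and $B=\{3,4\}$. The partner of $i$ is $i'$. Each player's actions are divided into a nonempty set of "high" actions and a nonempty set of "low" actions, and $p_i$ is the probability of a high action. Let*
$$Q_A=p_1(1-p_2)+p_2(1-p_1),\qquad Q_B=p_3(1-p_4)+p_4(1-p_3)$$
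*be the probabilities of disagreement within the couples. Fix $a>0$ and thresholds $\alpha_i\in[3a,1-3a]$, let $\omega=a^3/2$, and define*
$$D_i(p)=(p_{i'}-\alpha_{i'})\,Q_B+\omega\,(p_3+p_4-1)\quad\text{for } i\in A,$$
$$D_i(p)=(p_{i'}-\alpha_{i'})\,Q_A-\omega\,(p_1+p_2-1)\quad\text{for } i\in B.$$
*Payoffs are zero or one, and are independent across players given the actions. A low action has mean payoff $1/2$. A high action has mean payoff $1/2+\kappa D_i$, where $0<\kappa\le1/4$ and $D_i$ is evaluated at the others' realised choices.*

Since $D_i$ is affine in each of the others' probabilities, $\kappa D_i(p)$ is the expected advantage of a high action at $p$. The couples play matching pennies against each other for a small stake. In addition, partners have a strong motive to agree whenever the other couple disagrees. A couple is thus held in place until the other couple has almost completed its own move.

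Let $C\subset[0,1]^4$ be the set of $p$ at which, in at least one couple, both members have $p_i\le\alpha_i-2a$ or both have $p_i\ge\alpha_i+2a$. It is a union of four boxes. Let $W(p)$ be the squared Euclidean distance from $p$ to $C$.

**Lemma 1** *No Nash equilibrium of Example 1 satisfies $W(p)\le a^2$.*

**Lemma 2** *Suppose $W(p)\le a^2$, and let $c$ be a point of $C$ nearest to $p$. Then $(p_i-c_i)D_i(p)<0$ whenever $p_i\ne c_i$.*

So near $C$ every individual improvement points towards $C$, but $C$ is far from all equilibria. It remains to choose the parameters so that given rules wander into $C$ before they have learnt anything.

**Proposition 1** *Suppose $\sum_n\gamma_n^2<\infty$. For any four weakly expedient rules with step bound $\gamma$ there is a game as in Example 1 in which, with probability at least $2/3$, no accumulation point of the mixed strategy profiles is a Nash equilibrium.*

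If $4K$ players play $K$ independent copies of this game, the probability of an equilibrium accumulation point is at most $3^{-K}$. Hence statement (iii) of Theorem 1 fails when the steps are square summable.

**Remark 1** Consider any absolutely continuous path which starts in $C$ and satisfies $\dot p_iD_i(p)\ge0$ for all $i$. By Lemma 2, $dW/dt\le2\sum_i(p_i-c_i)\dot p_i\le0$ almost everywhere while $W<a^2$. So the path never leaves $C$. A single game therefore defeats all myopic adjustment dynamics in the sense of Swinkels [22], even if the players know the game and coordinate their speeds. With two actions per player, both lemmas survive small perturbations of the mean payoffs, so no degeneracy is involved.

## 5 Step Sizes Which Are Not Square Summable

In this section we assume that $\sum_n\gamma_n^2=\infty$, and we construct the rule whose existence is asserted in the following result.

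**Proposition 2** *For every $m$ and every interior initial strategy there is a Cross rule with side bets, with step bound $\gamma$, such that the following holds. In every game in which all players use these rules, the profile of mixed strategies converges almost surely to a Nash equilibrium.*

Expediency makes two things difficult. First, a player cannot try out a distant strategy and then return. We get around this by using multilinearity: very small movements reveal, by extrapolation, the payoffs at distant profiles. Second, a fair gamble is unlikely to revive an action whose probability has become tiny. Such an action can be revived by the replicator movement, but only while it is a better reply. The players therefore gamble on an equilibrium of the game restricted to the actions which they still use. If they win and it is not an equilibrium of the whole game, a better reply is revived. If it is one, all further corrections are so small that only finitely many gambles are lost.

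### 5.1 Three operations

The rule is built from three operations of the form (1). Each has a *tolerance* $\rho\in(0,1)$. We write $\sigma$ for the strategy at its start.

A *wait* of length $M$ sets $w_n=0$ and $h_n=\min\{\gamma_n/2,\ \rho\min\sigma/(2M)\}$. Each probability then stays within a factor $1\pm\rho/2$ of its starting value.

A *bet* of length $M$ has an interior *target* $z$. Define
$$p=(1-\rho)\min_s\frac{\sigma(s)}{z(s)},\qquad z'=\frac{\sigma-pz}{1-p}.$$
Then $z'\ge\rho\sigma$ is a mixed strategy, and $\sigma=pz+(1-p)z'$. Let $b=\min\{\min z,\min z'\}$. The player keeps a number $t_n\in[0,1]$, which starts at $p$, and sets
$$c_n=\min\Big\{\frac{\gamma_n}2,\ \frac{\min\sigma_n}4,\ \frac{t_n}{\sigma_n(1)},\ \frac{1-t_n}{1-\sigma_n(1)}\Big\},\qquad t_{n+1}=t_n+c_n(I_n-\sigma_n(1)),$$
$$w_n=c_n(z-z'),\qquad h_n=\min\{\gamma_n/2,\ \rho b/(2M)\}.$$
Throughout the bet,
$$|\sigma_n-t_nz-(1-t_n)z'|\le\rho b/2. \tag{2}$$
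The bet is *won* if it ends with $t_n=1$. Each probability is then within a factor $1\pm\rho/2$ of its target.

A *run* of size $\tau>0$ which begins in period $n'$ sets $w_n=0$ and
$$h_n=\min\Big\{\gamma_n,\ \bar h,\ \tau-\sum_{n'\le l<n}h_l\Big\},\qquad \bar h=\min\{1/2,\ \rho^3\,9^{-n'}e^{-4\tau}/\tau\}.$$
It ends when the steps add up to $\tau$. This happens at a deterministic date, because $\sum_n\gamma_n=\infty$.

All three operations respect the step bound and satisfy $\sigma_{n+1}\ge\sigma_n/2$. Therefore, along every history,
$$\sigma_n\ge3^{-n}\quad\text{for all }n\text{ beyond a date which depends only on }\sigma_0. \tag{3}$$

In the next two lemmas probabilities are conditional on the past at the start of the operation.

**Lemma 3** *Given $\gamma$, the starting period, $\rho$, and $\beta>0$, the length $M$ can be chosen so that bets with $\sigma,z\ge\beta$ have the following properties.*

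*(i) If at most $N$ players make such bets simultaneously, all are won with probability at least $\prod_ip_i-N\rho$.*

*(ii) For $\zeta\in(0,1)$, with probability at least $1-\rho-(1-p)/\zeta$ the bet is won and $t_n\ge1-\zeta$ throughout.*

**Lemma 4** *Suppose that a run begins in period $n'$ at $\sigma\ge3^{-n'}$. With probability at least $1-m\rho$, it ends at a strategy proportional to $\sigma(s)\exp(\sum_nh_n\pi_{n,s}+r_s)$, where $|r_s|\le5\rho$ for all $s$.*

### 5.2 Equilibria of restricted games

Say that $j\neq i$ *influences* $i$ if $u_i$ depends on $j$'s action. Let $U(i)$ consist of $i$ and of all players from whom a chain of influence leads to $i$. The players in $U(i)$ form a game of their own. Players with the same set $U(i)$ form a *class*.

Fix an ordering of the players and a profile $T=(T_i)$ of nonempty sets $T_i\subset S_i$. We define a profile $y(T)$ class by class, in increasing order of the size of $U(i)$. When we reach the class of $i$, the strategies of the other members of $U(i)$ are already fixed. We give the class the lexicographically smallest Nash equilibrium of the resulting game, with actions restricted to $T$. Then $y(T)$ is an equilibrium of the whole game restricted to $T$.

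Player $i$ is *dissatisfied* if $y_i(T)$ is not a best reply to $y_{-i}(T)$ in $S_i$. Rank players $j$ by increasing size of $U(j)$, breaking ties by the given ordering. Player $i$ is a *mover* if she is the first dissatisfied member of $U(i)$.

If anyone is dissatisfied, there is a mover. Moreover, no mover influences another. Indeed, if mover $j$ influenced mover $i$, then $U(j)\subset U(i)$ and $i$ would rank before $j$. This forces $U(i)=U(j)$, and then $j$ would not be a mover.

Both $y_i(T)$ and the indicator that $i$ is a mover can be computed from the game among $U(i)$ alone. By the Tarski–Seidenberg theorem they are semi-algebraic functions of its mean payoffs. They need not be continuous, but they can nevertheless be estimated.

**Lemma 5** *For every semi-algebraic function $F:\mathbb R^d\to\mathbb R^{d'}$ there is a function $v(\hat u,\xi)\in\mathbb R^d$ with the following property. For each $u$ there are $C_u,\xi_u>0$ such that $|\hat u-u|\le\xi\le\xi_u$ implies $|F(v(\hat u,\xi))-F(u)|\le C_u\xi$.*

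### 5.3 The rule

Time is divided into stages $k=1,2,\dots$. Stage $k$ begins in period $n_k$, with $n_1=0$, at a strategy $\sigma^k$. Let $\varepsilon_k=1/\log(k+2)$. In stage $k$ the player's *name* is the string $(I_n)_{n<n_k}$. Her *repertoire* is
$$T^k=\{s:\sigma^k(s)\ge\varepsilon_k^2\},$$
or $S$ if this set is empty.

The stage contains a number $R$ of *virtual rounds*, which is fixed by the protocol below and depends only on $k$ and $n_k$. Set
$$\ell=3^{-n_k},\quad J=(k+1)R,\quad\delta=\frac{2^{-k}}J,\quad\eta=\frac{\delta\ell}k,\quad\rho=\frac{2^{-k}\eta^k}{(k+1)^2},\quad\tau=k\log\frac1\rho .$$
Note that $\rho\le\min\{\delta,\ell,2^{-k}\}$, and that $k\rho\tau\to0$.

All operations in the stage have tolerance $\rho$. A bet which starts in period $n$ has the length given by Lemma 3 for $\beta=\rho e^{-\tau}3^{-n}$. A *sample* is a wait of length $\lceil\rho^{-6}\rceil$. The stage has four parts.

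**Part 1.** The player waits for $2/\ell$ periods.

**Part 2.** She plays the $R$ virtual rounds. In each round she *nominates* an action $s$. For $j=0,\dots,k$ she bets on the target $(1-j\eta)\sigma^k+j\eta e_s$, takes a sample, and records her average payoff in it. She fits a polynomial of degree at most $k$ to these averages at the points $0,\eta,\dots,k\eta$. Its value at $1$ is the *outcome* of the round. The protocol turns these outcomes into a strategy $\hat y\in\Delta(T^k)$ and a decision whether to act as a mover.

**Part 3.** She makes her *main bet*, with target
$$z^k=(1-\rho)\big[(1-\varepsilon_k)\hat y+\varepsilon_k\,\mathrm{unif}(T^k)\big]+\rho\,\sigma^k .$$

**Part 4.** If she acts as a mover, she first takes a sample. Let $\hat\pi_s$ be the average of $x_n\mathbf 1\{s_n=s\}/\sigma_n(s)$ over the sample, truncated to $[0,1]$, and let $\hat\pi_*=\min_{s\in T^k}\hat\pi_s$. With $\sigma$ denoting her strategy after the sample, she bets on the target proportional to
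$$\lambda(s)=\min\{\sigma(s),\ e^{-\tau(\hat\pi_s-\hat\pi_*)}\}.$$
She then makes a run of size $\tau$. A player who does not act as a mover makes three waits of the same lengths instead.

The bet in Part 4 handicaps the better actions in advance, so that the run revives them without destroying the old repertoire.

**The protocol.** A *sweep* consists of one virtual round for each function $\phi$ from the set $\{0,1\}^{n_k}$ of possible names to $\{1,\dots,k\}$. In a sweep a player with name $\nu$ is either *quiet*, and nominates $\min\{\phi(\nu),m\}$ in round $\phi$, or *loud*, and always nominates action 1. In the first sweep everyone is quiet, and the outcomes form the player's *table*. In a later sweep a quiet player *hears* if some outcome differs from the corresponding entry of her table by more than $2^{1-k}$.

A bit is transmitted from a name in $k$ consecutive sweeps. The owner of the name is loud in these sweeps if the bit is 1, and quiet otherwise. Everyone else is quiet until she hears, and loud in the remaining ones. She receives 1 if she has heard, and 0 otherwise.

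Each possible name in turn transmits a message in this way. The message consists of a leading 1, the number $m$, the set $T^k$, and the table, with entries truncated to $[0,1]$ and rounded to multiples of $2^{-k}$. All messages have a common length which depends only on $k$ and $n_k$. A player with $m>k$ sends zeros.

The player now orders herself and the senders whose leading 1 she has received lexicographically by name. She reads from their tables an estimate $\hat u$ of the game among them, using those $\phi$ which equal 1 at all other names. She applies Lemma 5, with $\xi=2^{1-k}$, to the function of Section 5.2 which gives her own strategy and mover status. The result is $\hat y$ and her decision. If the messages do not have the required form, she sets $\hat y=\mathrm{unif}(T^k)$ and does not act as a mover.

This defines a Cross rule with side bets for all histories. The timing of all operations depends only on $\gamma$, and is therefore common to all players.

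### 5.4 Convergence

Fix a game and the initial strategies. The phrase "for large $k$" and all implied constants depend only on these and on $\gamma$. We now write $T^k$ for the profile of repertoires. Once names are distinct they remain distinct and keep their order, and we use that order to define $y(T)$. There are only finitely many orders and profiles $T$, so constants can be chosen uniformly over them.

A bet in stage $k$ is *clean* if it is won and $t_n\ge1-\sqrt{\varepsilon_k}$ throughout. Stage $k$ is *accurate* if all bets in Part 2 are clean and, in every virtual round, each player's outcome is within $2^{-k}$ of her mean payoff at the nominated profile. It is *settled* if names are distinct, it is accurate, all main bets are won, and $y(T^k)$ is a Nash equilibrium of the whole game.

**Lemma 6** *Almost surely, names are eventually distinct. For large $k$:*

*(i) Given the past, stage $k$ is accurate with probability at least $1-6N2^{-k}/\sqrt{\varepsilon_k}$. In an accurate stage each player starts Part 3 at a strategy which is at least $(1-2\delta)\sigma_i^k$.*

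*(ii) If the stage is accurate and names are distinct, then exactly the movers for $T^k$ act as movers, and $|\hat y_i-y_i(T^k)|=O(2^{-k})$ for all $i$.*

**Lemma 7** *Let $k$ be large, and suppose that names are distinct. Given the past, with probability at least $\varepsilon_k^{4N+1}$, either stage $k$ is settled, or $T_i^{k+1}\supset T_i^k$ for all $i$ with at least one strict inclusion.*

**Lemma 8** *There is a summable sequence $(q_k)$ such that the following holds for large $k$. If stage $k$ is settled, then $T^{k+1}=T^k$, and, given the past, with probability at least $1-q_k$ stage $k+1$ is settled and all its bets are clean.*

Lemma 7 implies that infinitely many stages are settled, and Lemma 8 then implies that all but finitely many are. This gives Proposition 2. We end with two remarks on features of the rule which cannot be dropped.

**Remark 2** The players' step sizes $h_n$ must be allowed to differ. Suppose that two players use rules of the form (1) with a common $h_n$ in matching pennies, and let $p$ and $q$ be their probabilities of heads. The function $V=[p(1-p)q(1-q)]^{1/4}$ is concave, and its derivative along the expected movement is zero. Hence $V$ is a supermartingale, whatever the side bets. It is maximal only at the equilibrium, so from any other initial profile convergence fails with positive probability.

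**Remark 3** Memory is needed as well. Consider an absolutely expedient rule in the basic class of [3], where $\sigma_{n+1}=L(\sigma_n,s_n,x_n)$ with $L$ continuous. At any interior $\sigma$ there are $s$ and $x\in\{0,1\}$ with $L(\sigma,s,x)\ne\sigma$. If payoffs are zero or one with means in $(0,1)$, this pair occurs infinitely often on almost every path converging to $\sigma$, which contradicts continuity. So such a rule cannot converge to a completely mixed equilibrium of such a game.

Theorem 1 concerns the class of all finite games. We do not know whether square summable steps suffice if there are only two or three players.

## 6 Appendix

**Proof of Lemma 1.** We shall use that the probability of disagreement in a couple is at least the larger of the two probabilities times one minus the smaller.

The substitution $(p_1,p_2,p_3,p_4)\mapsto(p_3,p_4,1-p_1,1-p_2)$, applied also to the thresholds, preserves the form of the equilibrium conditions and permutes the four boxes cyclically. It therefore suffices to rule out an equilibrium with $p_i\le\alpha_i-a$ for $i=1,2$. We show that such an equilibrium has $p_3=p_4=1$. Then $D_1=\omega>0$, so $p_1=1$, which is a contradiction.

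If $p_1=p_2=0$, then $D_3=D_4=\omega>0$, and the claim follows. Otherwise $D_i\ge0$ for some $i\in A$, which gives $aQ_B\le\omega(p_3+p_4-1)$. Thus $p_3+p_4\ge1$ and $Q_B\le a^2/2$. Since $\max\{p_3,p_4\}\ge1/2$, we obtain $1-\min\{p_3,p_4\}\le a^2$. In particular $p_j\ge\alpha_j+a$ for $j\in B$, and so
$$D_j\ge aQ_A+\omega(1-p_1-p_2)\quad\text{for }j\in B.$$
This is positive if $p_1+p_2<1$. If $p_1+p_2\ge1$, then $Q_A\ge a/2$, and $D_j\ge a^2/2-\omega>0$. In both cases $p_3=p_4=1$. ∎

**Proof of Lemma 2.** We may assume that $p\notin C$. Suppose that $c$ lies in the box in which both members of $A$ are below their thresholds. The other three cases are symmetric.

Then $p_j=c_j$ for $j\in B$, and $c_i\le p_i\le\alpha_i-a$ for $i\in A$. Because $p$ lies in neither of the boxes of couple $B$, we have $\max\{p_3,p_4\}>a$ and $\min\{p_3,p_4\}<1-a$. Hence $Q_B\ge a^2$, and $D_i\le-a^3+\omega<0$ for $i\in A$. ∎

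**Proof of Proposition 1.** The proof has three steps.

*Step 1: The choice of the game.* Call action 1 high and all other actions low. Consider first the *null game*, in which all payoffs are independent fair draws from $\{0,1\}$. In it the four learning processes are independent. Choose a subsequence of periods along which the distribution of $p_{i,n}$ converges weakly to some $\mu_i$, for each $i$. Choose $\alpha_i\in(0,1)$ which is not an atom of $\mu_i$.

Exchanging the labels "high" and "low" for player $i$ replaces $p_i$ by $1-p_i$ and $\alpha_i$ by $1-\alpha_i$. By doing so for players 2 and 4 if necessary, we can arrange that, under $\mu=\prod_i\mu_i$, the members of each couple are on the same side of their thresholds with probability at least $1/2$. This then happens for at least one couple with probability at least $3/4$.

For small enough $a$ we thus have $\alpha_i\in[3a,1-3a]$ for all $i$, and the relative interior of $C$ has $\mu$-probability above $0.7$. By weak convergence there is a period $n_0$ such that
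$$\Pr\nolimits_{\text{null}}(p_{n_0}\in C)>0.7\qquad\text{and}\qquad\frac4{a^2}\sum_{n\ge n_0}\gamma_n^2<0.01 .$$
Finally, choose $\kappa\leq 1/4$ so that $8\kappa n_0<0.01$.

*Step 2: The players enter $C$.* Since $|D_i|\le2$, play in Example 1 can be coupled with play in the null game so that, as long as the histories agree, each payoff differs with probability at most $2\kappa$. Hence $p_{n_0}\in C$ with probability at least $0.69$ in Example 1.

*Step 3: They stay near $C$.* Let $\Delta_n=p_{n+1}-p_n$, and let $E_n$ denote expectation given the past before period $n$. Player $i$'s environment has at most two mean payoff levels, which differ by $\kappa D_i(p_n)$. Weak expediency therefore gives $D_i(p_n)E_n\Delta_{i,n}\ge0$.

Suppose that $W(p_n)<a^2$, and let $c$ be a nearest point of $C$. By Lemma 2, $(p_{i,n}-c_i)E_n\Delta_{i,n}\le0$ for all $i$. Therefore
$$E_nW(p_{n+1})\le E_n\sum_i(p_{i,n}-c_i+\Delta_{i,n})^2\le W(p_n)+4\gamma_n^2 .$$
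Condition on $p_{n_0}\in C$, and stop the process when $W$ first reaches or exceeds $a^2$. The expected value of the stopped process never exceeds $4\sum_{n\ge n_0}\gamma_n^2$. So it is stopped with probability less than $0.01$.

Thus, with probability at least $0.68$, we have $W(p_n)<a^2$ for all $n\ge n_0$. Lemma 1 completes the proof. ∎

**Proof of Lemma 3.** The process $t_n$ is a martingale which is absorbed at 0 and 1. Let $\beta'=\rho\beta/2$. Since $b\ge\rho\beta$, inequality (2) gives $\sigma_n\ge\beta'$ throughout the bet. Let $d_n=\min\{\gamma_n/2,\beta'/4\}$, and note that $\sum_nd_n^2=\infty$.

Suppose that $0<t_n<1$. If $c_n$ equals one of the last two terms in its definition, then $t_{n+1}\in\{0,1\}$ with conditional probability at least $\beta'$. Otherwise $c_n\ge d_n$, and the conditional variance of $t_{n+1}$ is at least $(\beta'd_n)^2$. In both cases the process $t_n^2+\mathbf 1\{t_n\in\{0,1\}\}$, which lies in $[0,2]$, increases in expectation by at least $(\beta'd_n)^2$.

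It follows that the bet ends unabsorbed with probability at most $2/\sum_n(\beta'd_n)^2$, where the sum runs over its $M$ periods. Choose $M$ so that this is at most $\rho$.

Actions are conditionally independent across players, so $\prod_it_{i,n}$ is also a martingale. Its final value is at most the indicator that all bets are won plus the number of unabsorbed bets. This proves (i). For (ii), the maximal inequality shows that the nonnegative martingale $1-t_n$ ever exceeds $\zeta$ with probability at most $(1-p)/\zeta$. If it does not, and the bet is absorbed, then the bet is won. ∎

**Proof of Lemma 4.** Since $1-h\ge e^{-2h}$ for $0\le h\le1/2$, all probabilities stay above $\beta=3^{-n'}e^{-2\tau}$. By the choice of $\bar h$ we have $\sum_nh_n^2/\beta^2\le\rho^3$.

Let $Y_{n,s}=h_nx_n\mathbf 1\{s_n=s\}/\sigma_n(s)$, which is at most $h_n/\beta$. Then
$$\frac{\sigma_{n+1}(s)}{\sigma_n(s)}=(1-h_nx_n)\Big(1+\frac{Y_{n,s}}{1-h_nx_n}\Big).$$
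The first factor does not depend on $s$. The logarithm of the second differs from $Y_{n,s}$ by at most $2h_nY_{n,s}+2Y_{n,s}^2\le4h_n^2/\beta^2$. These errors add up to at most $4\rho^3$.

The sum $\sum_n(Y_{n,s}-h_n\pi_{n,s})$ is a martingale with variance at most $\rho^3$. By Chebyshev's inequality it exceeds $\rho$ in absolute value with probability at most $\rho$. Summing over $s$ gives the result. ∎

**Proof of Lemma 5.** We use the $C^1$ cell decomposition and stratification theorems for semi-algebraic sets (van den Dries and Miller [8], Section 4). They give a finite partition of $\mathbb R^d$ into embedded $C^1$ submanifolds, called strata, with two properties. The restriction of $F$ to each stratum is $C^1$. If a stratum meets the closure of a different stratum, then it has strictly smaller dimension than the latter.

Among the strata which meet the closed ball of radius $\xi$ around $\hat u$, choose one of least dimension. Let $v(\hat u,\xi)$ be a point of it in that ball.

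Let $X$ be the stratum of $u$. It meets the ball, and the ball lies within $2\xi$ of $u$. For small $\xi$, every other stratum which comes this close to $u$ has $u$ in its closure, and hence has larger dimension than $X$. So $v(\hat u,\xi)\in X$ and $|v(\hat u,\xi)-u|\le2\xi$. The claim follows because $F$ is Lipschitz on $X$ near $u$. ∎

In the rule, Lemma 5 is applied only to rounded data, so no question of measurability arises. For the rest of the Appendix let $\bar m=\sum_im_i$. We take $k\ge\bar m$, and so large that (3) holds for all players from period $n_k$ on. Every target is at least $\rho\sigma^k$, or at least $e^{-\tau}$ times the current strategy. Hence Lemma 3 applies to every bet in the stage.

**Proof of Lemma 6.** During Part 1 all probabilities are at least $\ell/2$. In each of its $2/\ell$ periods, two given players therefore have different values of $I_n$ with conditional probability at least $\ell/2$. So in every late stage their names separate with conditional probability at least $1-1/e$. This proves the first assertion.

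*Proof of (i).* Every target $z$ in Part 2 satisfies $(1-\delta)\sigma^k\le z\le(1+\delta)\sigma^k$, because $k\eta=\delta\ell$ and $\sigma^k\ge\ell$. As long as a player has won all earlier bets of the stage, she begins each bet, including the main bet, at a strategy which is at least
$$(1-\rho/2)^2(1-\delta)\sigma^k\ge(1-2\delta)\sigma^k .$$
Her bets in Part 2 then have $p\ge(1-\rho)(1-2\delta)/(1+\delta)\ge1-4\delta$. By Lemma 3(ii), each fails to be clean with probability at most $5\delta/\sqrt{\varepsilon_k}$.

By Chebyshev's inequality for martingales, the average payoff in a sample differs from the average of the conditional mean payoffs by more than $\rho$ with probability at most $\rho$. There are $NJ$ bets and $NJ$ samples in Part 2, and $J\delta=2^{-k}$. So, with the probability stated in (i), all these bets are clean and all these samples have errors of at most $\rho$.

Assume that this is the case. Consider a round with nominated profile $s=(s_j)$, and define
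$$P(t)=u_i\big(((1-t)\sigma_j^k+te_{s_j})_{j=1,\dots,N}\big).$$
This is a polynomial of degree at most $N\le k$, and $P(1)=u_i(s)$. During each sample every player is within $\rho$ of her target. Hence player $i$'s averages differ from $P(0),P(\eta),\dots,P(k\eta)$ by at most $(\bar m+1)\rho\le(k+1)\rho$.

Each Lagrange basis polynomial for these points has absolute value at most $\eta^{-k}$ at 1. The outcome therefore differs from $P(1)$ by at most $(k+1)^2\eta^{-k}\rho=2^{-k}$. So the stage is accurate.

*Proof of (ii).* Since names are distinct and $k\ge\bar m$, every action profile is nominated in the first sweep. We claim that a quiet player $i$ hears if and only if some loud player influences her.

If no loud player does, her mean payoffs are the same as in the first sweep, and she does not hear. Suppose that a loud player $j$ does. There are two functions $\phi$ which differ only at $j$'s name, and at which $i$'s mean payoffs in the first sweep differ by some $d>0$ depending only on the game. In the current sweep these two functions lead to the same nominated profile. At one of them $i$'s mean payoff has thus changed by at least $d/2$. For large $k$ she hears.

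As $k\ge N$, a transmitted 1 from player $j$ consequently reaches exactly those $i$ with $j\in U(i)$. So player $i$ learns the names, action sets and repertoires of the members of $U(i)$, and their mean payoffs up to an error of $2^{1-k}$. Lemma 5 gives an error of $O(2^{-k})$ in $y_i(T^k)$ and in the mover indicator. The indicator is zero or one, so for large $k$ it is correct. ∎

**Proof of Lemma 7.** We follow the stage through a sequence of events, each conditional on the earlier ones. First, by Lemma 6, the stage is accurate with probability at least $1/2$.

*Step 1: The main bets.* Consider a player who starts Part 3 at $\sigma$. For $s\notin T_i^k$ we have $\sigma(s)/z^k_i(s)\ge(1-2\delta)/\rho\ge1$. For $s\in T_i^k$ we have $\sigma(s)/z_i^k(s)\ge(1-2\delta)\varepsilon_k^2$. Hence $p\ge\varepsilon_k^2/2$. By Lemma 3(i), all main bets are won with probability at least
$$\theta=(\varepsilon_k^2/2)^N-N\rho .$$

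Suppose that they are. If $y(T^k)$ is a Nash equilibrium, the stage is settled. In any case,
$$|\sigma_{i,n}(s)-z_i^k(s)|\le3\rho\,z_i^k(s)\quad\text{for all }s. \tag{4}$$
This holds until the end of the stage if $i$ is not a mover, and until the end of her sample if she is one. It implies that $\sigma_{i,n}\ge\rho^2/2$, and that
$$\sigma_{i,n}(s)\ge\frac{\varepsilon_k}{2m_i}\ \text{ for }s\in T_i^k,\qquad\sigma_{i,n}(s)\le2\rho\ \text{ for }s\notin T_i^k. \tag{5}$$
For large $k$, players who are not movers thus have $T_i^{k+1}=T_i^k$. From now on assume that $y(T^k)$ is not an equilibrium, so that there is at least one mover.

*Step 2: The movers' samples.* Let $i$ be a mover, and let $\pi_s=u_i(s,z^k_{-i})$. No other mover influences her. So (4) gives $|\pi_{n,s}-\pi_s|\le3k\rho$ throughout Part 4.

Each term in the average which defines $\hat\pi_s$ has conditional mean $\pi_{n,s}$ and conditional variance at most $2/\rho^2$. By Chebyshev's inequality, with probability at least $1-2\bar m\rho^2\ge1/2$, all movers have $|\hat\pi_s-\pi_s|\le4k\rho$ for all $s$. Then
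$$|\hat\pi_s-\pi_{n,s}|\le7k\rho\quad\text{throughout Part 4.} \tag{6}$$

Since $i$ is dissatisfied at an equilibrium of the restricted game, some $s^+\notin T_i^k$ does strictly better against $y_{-i}(T^k)$ than every action in $T_i^k$. Moreover $|z_j^k-y_j(T^k)|\le\varepsilon_k+O(2^{-k})$ for all $j$. Hence $\hat\pi_{s^+}-\hat\pi_*\ge d$ for large $k$, where $d>0$ depends only on the game.

*Step 3: The movers' bets.* Let $\Lambda=\sum_s\lambda(s)$, so that the target is $\lambda/\Lambda$. Since $\lambda\le\sigma$, we have $p\ge(1-\rho)\Lambda$. At an action of $T_i^k$ which attains $\hat\pi_*$ we have $\lambda(s)=\sigma(s)$. So $\Lambda\ge\varepsilon_k/(2m_i)$ by (5), and $p\ge\varepsilon_k^2/2$ for large $k$. All movers therefore win their bets with probability at least $\theta$.

*Step 4: The movers' runs.* With probability at least $1-\bar m\rho\ge1/2$, the conclusion of Lemma 4 holds for all movers. We combine it with (6) and with $k\rho\tau\to0$. For large $k$, the mover's final strategy is proportional to a vector whose coordinates are within a factor 2 of
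$$\lambda'(s)=\lambda(s)e^{\tau(\hat\pi_s-\hat\pi_*)}=\min\{\sigma(s)e^{\tau(\hat\pi_s-\hat\pi_*)},\ 1\},$$
where $\sigma$ is her strategy after the sample.

We have $\lambda'\le1$. On $T_i^k$ we have $\lambda'(s)\ge\sigma(s)\ge\varepsilon_k/(2m_i)$. Also $\lambda'(s^+)=1$, because $\sigma(s^+)e^{\tau d}\ge\rho^{2-kd}/2\ge1$ for large $k$. Every action in $T_i^k\cup\{s^+\}$ thus ends with probability at least $\varepsilon_k/(8m_i^2)\ge\varepsilon_{k+1}^2$. So the mover's repertoire grows strictly.

In either case the required events occur with probability at least $\theta^2/8$. Since $\rho\le2^{-k}$, this exceeds $\varepsilon_k^{4N+1}$ for large $k$. ∎

**Proof of Lemma 8.** In a settled stage nobody acts as a mover. So (4) and (5) hold for all players at its end, and $T^{k+1}=T^k$.

Fix a player and drop her index. Write $T$ for her repertoire and $y$ for her strategy in $y(T^k)$, and let
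$$\bar z^k=(1-\varepsilon_k)y+\varepsilon_k\,\mathrm{unif}(T).$$
Define $\bar z^{k+1}$ likewise. Suppose that stage $k+1$ is accurate. By Lemma 6(i) and (4), she starts its main bet at a strategy $\sigma\ge(1-O(2^{-k}))z^k$.

For $s\notin T$ we have $\sigma(s)/z^{k+1}(s)\ge1$, as in Step 1 above. For $s\in T$ we have $\bar z^k(s)\ge\varepsilon_k/m$. So Lemma 6(ii) shows that $z^k(s)/\bar z^k(s)$ and $z^{k+1}(s)/\bar z^{k+1}(s)$ both equal $1+O(2^{-k}/\varepsilon_k)$. Furthermore, once $\varepsilon_k\le1/2$,
$$\bar z^{k+1}(s)-\bar z^k(s)\le(\varepsilon_k-\varepsilon_{k+1})\,y(s)\le2(\varepsilon_k-\varepsilon_{k+1})\,\bar z^k(s).$$
Her main bet in stage $k+1$ therefore has
$$1-p\le2(\varepsilon_k-\varepsilon_{k+1})+O(2^{-k}/\varepsilon_k).$$

By Lemmas 3(ii) and 6(i), the assertion holds with
$$q_k=2N\,\frac{\varepsilon_k-\varepsilon_{k+1}}{\sqrt{\varepsilon_{k+1}}}+O\big(2^{-k}\varepsilon_k^{-3/2}\big).$$
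The first term is $O(\sqrt{\varepsilon_k}-\sqrt{\varepsilon_{k+1}})$. Hence $\sum_kq_k<\infty$. ∎

**Proof of Proposition 2.** Divide the stages into blocks of $\bar m$, and consider a late block which begins at stage $k$ with distinct names. The total size of the repertoires lies between 1 and $\bar m$, so it cannot grow in $\bar m$ consecutive stages. By Lemma 7, the block thus contains a settled stage with conditional probability at least
$$\varepsilon_{k+\bar m}^{(4N+1)\bar m}.$$
These bounds are fixed negative powers of a logarithm, so their sum over blocks diverges. Names are almost surely eventually distinct. By Lévy's conditional Borel–Cantelli lemma, almost surely infinitely many stages are settled.

By Lemma 8 and the Borel–Cantelli lemma, almost surely only finitely many settled stages fail to be followed by a settled stage with clean bets. Hence, almost surely, from some stage on all stages are settled, all bets are clean, and $T^k$ equals a fixed profile $T$. By the definition of a settled stage, $y(T)$ is a Nash equilibrium.

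On this event $z_i^k\to y_i(T)$ for all $i$, by Lemma 6(ii). Then (4) gives $\sigma_i^k\to y_i(T)$. The targets in Part 2 are within $\delta$ of $\sigma_i^k$, so they converge to $y_i(T)$ too. By (2), a clean bet keeps the strategy within $\sqrt{\varepsilon_k}+\rho$ of its target. Each wait moves it by at most $\rho$, and at most four waits occur in succession. Therefore $\sigma_{i,n}\to y_i(T)$ as $n\to\infty$, for every player $i$. ∎
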